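# A Short Proof of Corrected Identifiability Conditions for Sparse Underdetermined Mixtures

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the identification of $\mathbf A\in\mathbb R^{m\times n}$, $2\le m\le n$, from $\mathbf X=\mathbf{AS}$, when any $m$ columns of $\mathbf A$ are independent and each column of $\mathbf S$ has at most $m-1$ nonzero entries. Georgiev, Theis, and Cichocki stated that it suffices to have $m$ samples in general position on each hyperplane spanned by columns of $\mathbf A$. As printed, this is false whenever $m\ge3$; Cohen and Gillis showed this for $m=n$. We give a short proof of two corrected statements, comparing factorizations that have the same size and satisfy the same assumptions. First, $m$ samples per hyperplane suffice for almost all values of the nonzero entries of $\mathbf S$. Second, $(m-2)\binom{n}{m-1}+1$ samples per hyperplane suffice for all values, and for $m\ge3$ this number cannot be lowered. The central step is a single Lagrange interpolation.**

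***Index Terms*—Blind source separation (BSS), identifiability, Lagrange interpolation, sparse component analysis (SCA), underdetermined mixtures.**

## I. Introduction

Sparse component analysis seeks to recover a mixing matrix $\mathbf A$ from data

$$\mathbf X=\mathbf{AS},\qquad \mathbf A\in\mathbb R^{m\times n},\quad \mathbf S\in\mathbb R^{n\times N},\tag{1}$$

where the sources $\mathbf S$ are unknown but sparse. If at most $m-1$ sources are active in each sample, the data lie on the hyperplanes spanned by $m-1$ columns of $\mathbf A$. Identification then has two steps:

1) the data determine the hyperplanes;
2) the hyperplanes determine the columns.

The main theorem of Georgiev, Theis, and Cichocki [1, Theorem 1] asserts identifiability under assumptions A1)–A3) below. *That statement cannot be proved as printed*, because step 1) can fail. Cohen and Gillis [2] gave counterexamples in the complete case $m=n$, proved a corrected theorem there, and left the case $m<n$ for future work.

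Uniqueness for $k$-sparse sources is also studied in [3]–[5]. These papers require the columns indexed by the union of any two admissible supports to be independent. This fails when all supports of size $k=m-1$ occur and $n>m\ge3$.

Step 2) is asserted in [1] through a clustering of the hyperplanes, with no argument that the clustering is unique. It can be deduced from Kruskal's permutation lemma [6], [7], and its analog for sparser sources is the main lemma of [4]. Both are proved by induction through subspaces of decreasing dimension.

In this letter, we prove step 2) at once, without induction or clustering: the columns of $\mathbf A$ are the linear factors of the Lagrange polynomials of the normal vectors. The polynomials are those of Chung and Yao [8], and recovering vectors as factors of a fitted polynomial is familiar from [9]. We are not aware of an earlier use of this argument for step 2).

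For step 1) we adapt known ideas. The nondegeneracy condition A4) follows [3], its generic validity follows the determinant argument of [4], and the pigeonhole count is that of [4], [5]. Our sharpness example extends the construction of [2] to $n>m$.

## II. Blind Source Separation

Throughout, $2\le m\le n$. Let $\mathcal J$ be the family of $(m-1)$-element subsets of $\{1,\dots,n\}$, and put $M=|\mathcal J|=\binom n{m-1}$. The assumptions of [1] are the following:

A1) any $m$ columns of $\mathbf A$ are linearly independent;

A2) no column of $\mathbf S$ has more than $m-1$ nonzero entries;

A3) for every $J\in\mathcal J$, there are $m$ columns of $\mathbf S$ supported in $J$, any $m-1$ of which are linearly independent.

We write A3$_r$) for A3) with $r$ columns in place of $m$. We write $\mathbf B\sim\mathbf A$ if the two matrices agree up to permutation and nonzero scaling of the columns.

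The *hyperplanes of* $\mathbf A$ are $H_J=\operatorname{span}\{\mathbf a_i:i\in J\}$, $J\in\mathcal J$. Let $\mathbf h_J$ be a nonzero normal vector of $H_J$. By A1),

$$\langle\mathbf a_i,\mathbf h_J\rangle=0\iff i\in J,\tag{2}$$

so the $M$ hyperplanes are distinct.

Call $m$ columns of $\mathbf X$ a *circuit* if they are dependent but any $m-1$ of them are independent. By A1) and A3), every $H_J$ is spanned by a circuit. What the clustering of the data in [1] tacitly uses is the converse:

A4) every circuit of $\mathbf X$ spans a hyperplane of $\mathbf A$.

Under A1)–A3), this says that the circuits span exactly $M$ hyperplanes, so it can be checked from $\mathbf X$ and $n$.

### A. Matrix Identification

*Lemma 1 (Hyperplanes Determine Columns):* Let $\mathbf A$ satisfy A1), and let $\mathbf B\in\mathbb R^{m\times n'}$ with $n'\le n$. If every hyperplane of $\mathbf A$ is spanned by $m-1$ columns of $\mathbf B$, then $n'=n$ and $\mathbf B\sim\mathbf A$.

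*Proof:* Let $\pi(J)$ index $m-1$ columns of $\mathbf B$ that span $H_J$. The map $\pi$ is injective, so $n'=n$ and $\pi$ permutes $\mathcal J$. In particular, no column of $\mathbf B$ is zero. For $\mathbf y\in\mathbb R^m$, put

$$p_J(\mathbf y)=\prod_{i\notin J}\langle\mathbf a_i,\mathbf y\rangle,\qquad q_J(\mathbf y)=\prod_{i\notin\pi(J)}\langle\mathbf b_i,\mathbf y\rangle .$$

These are homogeneous polynomials of degree $n-m+1$ in $m$ variables, and the space of such polynomials has dimension $\binom n{m-1}=M$. By (2), $p_J(\mathbf h_K)\ne0$ exactly when $K=J$. Hence the $M$ polynomials $p_J$ are independent and form a basis, in which

$$q_J=\sum_{K\in\mathcal J}\frac{q_J(\mathbf h_K)}{p_K(\mathbf h_K)}\,p_K .$$

If $K\neq J$, then $\pi(K)$ contains an index outside $\pi(J)$, so $q_J(\mathbf h_K)=0$. Thus $q_J$ is a nonzero multiple of $p_J$. By unique factorization, each $\mathbf a_i$ with $i\notin J$ is proportional to a column of $\mathbf B$. Every $i$ lies outside some $J$, and no two columns of $\mathbf A$ are proportional, so $\mathbf B\sim\mathbf A$. ■

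*Theorem 1 (Corrected Identifiability Conditions):* Let $\mathbf X=\mathbf{AS}$ satisfy A1)–A3). Suppose that also $\mathbf X=\mathbf{BT}$, where $\mathbf B\in\mathbb R^{m\times n'}$ and $\mathbf T$ satisfies A2). Then $n'=n$ and $\mathbf B\sim\mathbf A$ in each of the following cases:

i) $\mathbf X=\mathbf{AS}$ satisfies A4), $n'\ge n$, and $\mathbf B,\mathbf T$ satisfy A1) and A3) with $n'$ sources;

ii) $\mathbf S$ satisfies A3$_r$) with $r>(m-2)M$, and $n'\le n$.

*Proof:* i) Every hyperplane of $\mathbf B$ is spanned by a circuit, so by A4) it is a hyperplane of $\mathbf A$. Apply Lemma 1 with the two matrices interchanged.

ii) Each $H_J$ contains $r$ columns of $\mathbf X$, any $m-1$ of which span it. Each of them is a combination of some $m-1$ columns of $\mathbf B$, and there are at most $M$ such sets of columns. Since $r>(m-2)M$, one set serves $m-1$ of these data columns, and therefore spans $H_J$. Apply Lemma 1. ■

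Both cases include $n'=n$. If both factorizations satisfy A1)–A4), we may order them so that $n'\ge n$; hence within that class the number of sources is identified as well. For $m=2$, the count in ii) follows from A3), so the statement of [1] holds unchanged.

The proof of Lemma 1 also gives a procedure for exact data satisfying A1)–A4).

*Algorithm for Identification of the Mixing Matrix:*

1) List the hyperplanes spanned by circuits of $\mathbf X$, and choose a normal for each. Their number $M=\binom n{m-1}$ determines $n$.
2) Form the $M\times M$ matrix with one row per normal, containing the values of all monomials of degree $n-m+1$ at that normal. The columns of its inverse are the coefficient vectors of the $p_J$, up to scaling.
3) Factor these polynomials. Their distinct linear factors give the columns of $\mathbf A$, up to permutation and scaling.

### B. Generic Sources

We now show that the statement of [1], with its original assumptions and sample count, holds outside a null set of sources. We use Hall's theorem [10]: finitely many finite sets have distinct representatives unless, for some $\ell$, some $\ell$ of them have a union of fewer than $\ell$ elements.

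*Theorem 2 (Identifiability for Almost All Sources):* Fix $\mathbf A$ satisfying A1), and sets $J_1,\dots,J_N\subset\{1,\dots,n\}$ of at most $m-1$ elements each. Let $\mathcal S$ be the linear space of $n\times N$ matrices whose $t$th column is supported in $J_t$ for every $t$. Then A4) holds for all $\mathbf S\in\mathcal S$ outside a Lebesgue null set. If such an $\mathbf S$ satisfies A3), then every factorization $\mathbf{AS}=\mathbf{BT}$ with $n$ sources that satisfies A1)–A3) has $\mathbf B\sim\mathbf A$.

*Proof:* Fix a set $C$ of $m$ sample indexes. The determinant of the columns $\mathbf x_t$, $t\in C$, is a polynomial on $\mathcal S$.

Suppose that the sets $J_t$, $t\in C$, have distinct representatives. Setting the corresponding entries of $\mathbf S$ to one and all others to zero makes these columns $m$ distinct columns of $\mathbf A$. By A1), the polynomial is nonzero. So outside a null set these columns are not a circuit.

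Otherwise, some $R\subset C$ has $\left|\bigcup_{t\in R}J_t\right|<|R|$, and the columns $\mathbf x_t$, $t\in R$, are dependent. If the columns indexed by $C$ are a circuit, this forces $R=C$. Their supports then lie in one $J\in\mathcal J$, so the circuit spans $H_J$.

There are finitely many sets $C$, so A4) holds outside a null set. The last assertion is Theorem 1 i). ■

If the $J_t$ are the supports of a matrix satisfying A3), then almost every member of $\mathcal S$ satisfies A3), because independence is the nonvanishing of a minor. Theorem 2 thus applies to every zero pattern allowed in [1].

## III. Counterexamples

This section shows that the corrections are needed. It is not used in the proofs above.

### A. Complete Case

The following example is a smaller variant of the nine-point example in [2]. Take $m=n=3$, $\mathbf A=\mathbf I$, and

$$\mathbf X=\mathbf S=\begin{pmatrix}1&0&0&1&1&0\\0&1&0&-1&0&1\\0&0&1&0&-1&-1\end{pmatrix},\qquad \mathbf B=\begin{pmatrix}1&1&1\\0&-1&0\\0&0&-1\end{pmatrix}.$$

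Since $\mathbf B^2=\mathbf I$, we have $\mathbf X=\mathbf{BT}$ with $\mathbf T=\mathbf{BS}$. The matrix $\mathbf T$ is $\mathbf S$ with its columns permuted and one column negated. Both factorizations therefore satisfy A1)–A3), yet $\mathbf B\not\sim\mathbf A$. The last three columns of $\mathbf X$ form a circuit that violates A4).

### B. General Case

*Theorem 3 (Sharpness of the Sample Count):* Let $n\ge m\ge3$, and put $r=(m-2)M$. For every $\mathbf A$ satisfying A1), there are an $m\times n$ matrix $\mathbf B\not\sim\mathbf A$ and matrices $\mathbf S,\mathbf T$ such that $\mathbf{AS}=\mathbf{BT}$ and both factorizations satisfy A1), A2), and A3$_r$). Since $r\ge m$, both also satisfy A3).

*Proof:* Take $\mathbf B=\mathbf{QA}$ with $\mathbf Q$ invertible. Then $\mathbf B$ satisfies A1), and its hyperplanes have normals $\mathbf Q^{-\top}\mathbf h_J$. Choose $\mathbf Q$ so that, for all $J,K,L\in\mathcal J$, neither $\mathbf Q^{-\top}\mathbf h_J$ nor $\mathbf Q^{\top}\mathbf h_J$ lies in $\operatorname{span}\{\mathbf h_K,\mathbf h_L\}$. Since $m\ge3$, each forbidden incidence confines $\mathbf Q^{-1}$ or $\mathbf Q$ to a proper linear subspace, so almost every $\mathbf Q$ will do.

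Now $\mathbf A$ and $\mathbf B$ share no hyperplane, so $\mathbf B\not\sim\mathbf A$. Moreover, two normals of one matrix and one normal of the other are always independent. Hence, for hyperplanes $H$ of $\mathbf A$ and $G$ of $\mathbf B$, the $(m-2)$-dimensional space $W=H\cap G$ lies in none of the other $2M-2$ hyperplanes.

For each pair $(H,G)$, choose $m-2$ vectors in $W$, making all choices one at a time. Take each new vector outside the other $2M-2$ hyperplanes, and outside every subspace that is spanned by earlier vectors and does not contain $W$. This is possible because $W$ is not a finite union of proper subspaces.

Any $m-1$ of the chosen vectors are independent. Otherwise, a vector chosen in some $W$ lies in the span $V$ of at most $m-2$ earlier vectors. Then $V\supset W$, so $V=W$, and $m-2$ earlier vectors lie in $W$. But vectors chosen for other pairs lie outside $W$, and at most $m-3$ were chosen earlier for this pair, a contradiction.

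Let $\mathbf X$ have the chosen vectors as its columns. Each of the $2M$ hyperplanes contains $(m-2)M$ of them. Expanding each vector in the columns of $\mathbf A$ that span its $H$ gives $\mathbf S$. Expanding it in the columns of $\mathbf B$ that span its $G$ gives $\mathbf T$. Both matrices satisfy A2) and A3$_r$). ■

## IV. Conclusion

The identifiability theorem of [1] holds as printed for $m=2$ and fails for every $n\ge m\ge3$. For a given number of sources, it holds with its original assumptions for almost all source values. It holds for all source values if A4) is added, or if each hyperplane carries $(m-2)\binom n{m-1}+1$ samples in general position, a number that is sharp for $m\ge3$. In every case, the passage from hyperplanes to columns needs only a dimension count and unique factorization.

## References

[1] P. Georgiev, F. Theis, and A. Cichocki, "Sparse component analysis and blind source separation of underdetermined mixtures," *IEEE Trans. Neural Netw.*, vol. 16, no. 4, pp. 992–996, 2005.

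[2] J. E. Cohen and N. Gillis, "Identifiability of complete dictionary learning," *SIAM J. Math. Data Sci.*, vol. 1, no. 3, pp. 518–536, 2019.

[3] M. Aharon, M. Elad, and A. M. Bruckstein, "On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them," *Linear Algebra Appl.*, vol. 416, pp. 48–67, 2006.

[4] C. J. Hillar and F. T. Sommer, "When can dictionary learning uniquely recover sparse data from subsamples?," *IEEE Trans. Inf. Theory*, vol. 61, no. 11, pp. 6290–6297, 2015.

[5] C. J. Garfinkle and C. J. Hillar, "On the uniqueness and stability of dictionaries for sparse representation of noisy signals," *IEEE Trans. Signal Process.*, vol. 67, no. 23, pp. 5884–5892, 2019.

[6] J. B. Kruskal, "Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics," *Linear Algebra Appl.*, vol. 18, pp. 95–138, 1977.

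[7] T. Jiang and N. D. Sidiropoulos, "Kruskal's permutation lemma and the identification of CANDECOMP/PARAFAC and bilinear models with constant modulus constraints," *IEEE Trans. Signal Process.*, vol. 52, no. 9, pp. 2625–2636, 2004.

[8] K. C. Chung and T. H. Yao, "On lattices admitting unique Lagrange interpolations," *SIAM J. Numer. Anal.*, vol. 14, no. 4, pp. 735–743, 1977.

[9] R. Vidal, Y. Ma, and S. Sastry, "Generalized principal component analysis (GPCA)," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 27, no. 12, pp. 1945–1959, 2005.

[10] P. Hall, "On representatives of subsets," *J. London Math. Soc.*, vol. 10, pp. 26–30, 1935.
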